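# A COMPLETE CHAIN RULE FOR EPIDERIVATIVES OF CONE-LIPSCHITZ MAPS IN SEPARABLE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hernández, Rodríguez-Marín and Sama estimated the contingent epiderivative of $F\circ g$, for a Lipschitz set-valued map $F$ and a stable map $g$, up to an error measured by the diameter of the contingent derivative of $g$. We prove a stronger rule in normed spaces, for cone-Lipschitz $F$ and directionally compact $g$. For finite dimensional image spaces, directional compactness is the same as stability. In separable spaces, and at ideal minimal values of $F$, the rule is complete: every triple of derivatives compatible with it comes from some pair $F,g$ of this class. We also characterize the directionally compact maps $g$ for which the half-space chain rule always holds without error. For strong minimizers we give a necessary condition which, in separable spaces, is optimal for each fixed $g$, and we weaken the known sufficient condition for cone-convex $F\circ g$.

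2020 *Mathematics Subject Classification*: 49J53, 49J52, 26E25, 90C29.

*Key words and phrases*: Contingent epiderivative, Chain rule, Stable map, Half-space, Strong minimizer.

## 1. INTRODUCTION

Consider real normed spaces $X,Y,Z$, a closed convex cone $C\subset Z$, and maps $g:S\subset X\to Y$ and $F:Y\to2^Z$. Our results concern the composition $F\circ g$ and the problem

$$(1.1)\qquad (P)\quad \text{minimize } F(y)\ \text{ subject to } y=g(x),\ x\in S.$$

Fix $\bar x\in\operatorname{int}(S)$, $\bar y=g(\bar x)$ and $\bar z\in F(\bar y)$.

**Definition 1.1.** The pair $(\bar x,\bar z)$ is a strong minimizer of $(P)$ when $F(g(x))\subset\bar z+C$ for all $x\in S$.

The first order behaviour of $(P)$ is described by three contingent derivatives:

$$(1.2)\qquad G=D_cg(\bar x,\bar y),\qquad E=D_c(F+C)(\bar y,\bar z),\qquad A=D_c(F\circ g+C)(\bar x,\bar z).$$

Contingent epiderivatives of $F$ and $F\circ g$ are maps $\varphi$ and $\Psi$ with $E=\varphi+C$ and $A=\Psi+C$. Chain rules for them were given by Jahn and Khan [9] and, for Hadamard directionally differentiable $g$, by Rodríguez-Marín and Sama [14].

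Hernández, Rodríguez-Marín and Sama [8] assumed only that $g$ is stable. For finite dimensional $Y,Z$, a solid cone $C$ and an $L$-Lipschitz map $F$, their Theorem 3.2 gives

$$(1.3)\qquad \Psi(u)+LR_u\Phi_B\ \le^l\ \varphi(G(u))\ \le^l\ \Psi(u).$$

Here $R_u=\operatorname{diam}G(u)$, $\Phi_B$ is the infimum of the unit ball of $Z$, and $U\le^lV$ means $V\subset U+C$. The factor $L$ is omitted in [8], but Example 1 below shows that it is needed. From (1.3) they derived a necessary and a sufficient condition for strong minimality, separated by the same error term.

Other work concentrates on hypotheses under which there is no error. The rules in [1, 6, 11] use derivability or semidifferentiability of one of the maps. Those of Benko [3] and of Benko and Mehlitz [4] use calmness-type assumptions together with a product property for tangents to the graphs. The chain rules of Maleva and Preiss [12] and of Kolář and Maleva [10] require a directional derivative of the inner map, or hold almost everywhere. We do not know of an earlier description of the possible values of $A$ at a given point when such hypotheses fail.

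This paper gives that description. Put

$$m(u)=\min_{w\in G(u)}\|w\|,\qquad \rho(u,v)=\max_{w\in G(u)}\|v-w\|.$$

If $g$ is directionally compact and $F$ is Lipschitz with respect to a vector $e\in C$ (Section 2), we prove that

$$\{m(u)e\}\cup\bigcup_{v\in Y}\big(E(v)+\rho(u,v)e\big)\ \subset\ A(u)\ \subset\ \bigcup_{w\in G(u)}E(w).$$

One recovers (1.3) by taking $e=-L\Phi_B$, keeping only $v\in G(u)$, and enlarging $\rho(u,v)$ to $R_u$. The main result, Theorem 3.3, is the converse. In separable spaces, and when $\bar z$ is an ideal minimal point of $F(\bar y)$, these inclusions and the elementary properties of each derivative characterize the triples $(G,E,A)$. Thus no stronger chain rule in terms of $G$, $E$ and $e$ holds for this class of maps.

Section 2 fixes the terminology. Section 3 proves the chain rule and its converse, and determines the directionally compact maps $g$ for which the half-space rule is always an equality. Section 4 improves both optimality conditions of [8] and, for cone-convex problems, determines when the new sufficient condition is also necessary.

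## 2. PRELIMINARIES AND NOTATIONS

The cone $C$ need not be pointed or solid, and $e$ denotes an element of $C$. We write $z\le z'$ for $z'-z\in C$, and $B$ for the closed unit ball of any of the spaces. The set of ideal minimal points of $U\subset Z$ is $\operatorname{IMin}(U,C)=\{z\in U:U\subset z+C\}$. For a nonzero $\lambda$ in the dual cone $C^+$, let $H_\lambda=\{z:\lambda(z)\ge0\}$. The epigraph of $F$ is the graph of $F+C$.

**In the proofs we translate so that $\bar x=0$, $\bar y=0$, $\bar z=0$.**

The contingent cone $T(\Omega,a)$ consists of the limits of sequences $(d_n)$ with $a+s_nd_n\in\Omega$ for some $s_n\to0^+$. The adjacent cone $T^\flat(\Omega,a)$ consists of the $d$ with $\operatorname{dist}(a+sd,\Omega)=o(s)$ as $s\to0^+$. The graph of a contingent derivative $D_c$ is the contingent cone to the graph of the map. Set

$$\Delta_sg(u)=\frac{g(\bar x+su)-\bar y}{s}.$$

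Then $w\in G(u)$ if and only if $\Delta_{s_n}g(u_n)\to w$ for some $s_n\to0^+$ and $u_n\to u$. We write $w\in G^\flat(u)$ if such a sequence $(u_n)$ exists for every $s_n\to0^+$; the map $G^\flat$ is the adjacent derivative [1].

**Definition 2.1.** $F$ is $e$-Lipschitz on $U\subset Y$ if

$$F(y)+\|y-y'\|e\subset F(y')+C\quad\text{for all }y,y'\in U.$$

This is a set-valued form of a familiar cone-Lipschitz condition; see [15]. Suppose that $F$ is $L$-Lipschitz in the usual sense, $F(y)\subset F(y')+L\|y-y'\|B$, and that $B\subset\Phi_B+C$. Then $F$ is $e$-Lipschitz with $e=-L\Phi_B$.

**Definition 2.2.** The map $g$ is stable at $\bar x$ if $\|g(x)-\bar y\|\le M\|x-\bar x\|$ for some $M$ and all $x$ near $\bar x$. It is directionally compact at $\bar x$ (compare [2]) if $(\Delta_{s_n}g(u_n))$ has a convergent subsequence whenever $s_n\to0^+$ and $(u_n)$ converges.

Hadamard directionally differentiable maps are directionally compact. So are stable maps when $\dim Y<\infty$. Hence Definitions 2.1 and 2.2 cover the setting of [8].

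**Definition 2.3.** A *process* is a set-valued map with nonempty values whose graph is a closed cone, not necessarily convex. A process $E$ with values in $Z$ is a *$C$-process* if $E(v)+C\subset E(v)$ for all $v$. A process $G$ is *compact* if $(w_n)$ has a convergent subsequence whenever $w_n\in G(u_n)$ and $(u_n)$ converges.

**Lemma 2.4.**

(i) *A compact process $G$ has compact values, and $G(u)\subset M\|u\|B$ for some $M>0$ and all $u$. Every selection of $G$ is directionally compact at $0$.*

(ii) *If $g$ is directionally compact at $\bar x$, then $g$ is stable at $\bar x$ and $D_cg(\bar x,\bar y)$ is a compact process.*

(iii) *If $F$ is $e$-Lipschitz near $\bar y$, then $E=D_c(F+C)(\bar y,\bar z)$ is a $C$-process which is $e$-Lipschitz on $Y$. Moreover $E(0)=C$ if $\bar z\in\operatorname{IMin}(F(\bar y),C)$ or if $F$ has a contingent epiderivative.*

*Proof.* (i) The values are closed and sequentially compact. If no $M$ existed, rescaling would give $w_n\in G(u_n)$ with $\|w_n\|=n$ and $u_n\to0$, which is impossible. A selection $g$ satisfies $g(0)=0$ and $\Delta_sg(u)\in G(u)$, so it is directionally compact.

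(ii) If $g$ is not stable, there are $x_n$ with $0<\|x_n\|\le n^{-2}$ and $\|g(x_n)\|\ge n^2\|x_n\|$. For $s_n=n\|x_n\|$ and $u_n=x_n/s_n\to0$ we get $\|\Delta_{s_n}g(u_n)\|\ge n$, a contradiction.

The graph of $G=D_cg(0,0)$ is a closed cone, and its values are nonempty by directional compactness. Let $w_n\in G(u_n)$ with $u_n\to u$. Choose $s_n<1/n$ and $u_n'$ such that $\|u_n'-u_n\|+\|\Delta_{s_n}g(u_n')-w_n\|<1/n$. Directional compactness then gives a convergent subsequence of $(w_n)$.

(iii) For bounded sequences $(v_n),(v_n')$, for $s_n\to0^+$ and for large $n$,

$$(2.1)\qquad s_n\zeta_n\in F(s_nv_n)+C\ \Longrightarrow\ s_n\big(\zeta_n+\|v_n-v_n'\|e\big)\in F(s_nv_n')+C.$$

Taking $v_n'=v'$ gives $E(v)+\|v-v'\|e\subset E(v')$. Since $0\in E(0)$, all values of $E$ are nonempty. Clearly $E(v)+C\subset E(v)$, so $C\subset E(0)$.

If $F(0)\subset C$, then (2.1) with $v_n\to0$ and $v_n'=0$ gives $E(0)\subset C$. If $E(0)=\varphi(0)+C$, then $2\varphi(0)\in E(0)$ gives $\varphi(0)\in C$, and again $E(0)\subset C$. ■

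Epiderivatives with respect to half-spaces reduce to real functions. For a real function $\phi$, put

$$D_\uparrow\phi(\bar y)(v)=\liminf_{s\to0^+,\ v'\to v}\frac{\phi(\bar y+sv')-\phi(\bar y)}{s}.$$

The epigraph of this function is the contingent cone to the epigraph of $\phi$. If $\phi$ is Lipschitz near $\bar y$, one may keep $v'=v$. For $\lambda\in C^+\setminus\{0\}$, let $\phi_\lambda(y)=\inf\lambda(F(y))-\lambda(\bar z)$ and consider the hypothesis

$$(\mathrm L_\lambda)\qquad \phi_\lambda(\bar y)=0,\ \text{ and }\phi_\lambda\text{ is finite and }\ell_\lambda\text{-Lipschitz near }\bar y.$$

Suppose that $\bar z\in\operatorname{IMin}(F(\bar y),H_\lambda)$. Then $(\mathrm L_\lambda)$ holds with $\ell_\lambda=\lambda(e)$ if $F$ is $e$-Lipschitz near $\bar y$, and with $\ell_\lambda=L\|\lambda\|$ if $F$ is $L$-Lipschitz there. Under $(\mathrm L_\lambda)$ we write

$$h_\lambda=D_\uparrow\phi_\lambda(\bar y),\qquad \psi_\lambda=D_\uparrow(\phi_\lambda\circ g)(\bar x).$$

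The epigraphs of $\phi_\lambda$ and $\lambda\circ F-\lambda(\bar z)$ have the same closure, so $h_\lambda$ is the function denoted by $D_\uparrow(\lambda\circ F)(\bar y,\lambda(\bar z))$ in [8]. The epigraph of $F$ with respect to $H_\lambda$ is the preimage of that of $\lambda\circ F$ under $(y,z)\mapsto(y,\lambda(z))$, a map with a continuous linear right inverse. Hence the epiderivatives of $F$ with respect to $H_\lambda$ are exactly the maps $\varphi$ with $\lambda\circ\varphi=h_\lambda$. The same applies to $F\circ g$ when $\psi_\lambda$ is finite.

## 3. CHAIN RULE

In general $G$ and $E$ do not determine $A$, even for Lipschitz maps.

**Example 1.** Let $X=S=Z=\mathbb R$, $C=\mathbb R_+$, $Y=\mathbb C$ and $\kappa>0$. Define

$$g(x)=x\exp(\mathrm i\log|x|),\qquad \phi^\alpha(y)=\kappa\operatorname{Re}\big(y\exp(-\mathrm i\log|y|-\mathrm i\alpha)\big),$$

both with value $0$ at $0$. The map $g$ is Lipschitz, and $G(u)=\{w:|w|=|u|\}$. Each $\phi^\alpha$ is $2\kappa$-Lipschitz, and $D_\uparrow\phi^\alpha(0)(v)=-\kappa|v|$ does not depend on $\alpha$. However,

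$$\phi^\alpha(g(x))=\kappa x\cos\alpha.$$

For $\alpha=\pi/2$ and $u=1$, the first relation in (1.3) without the factor $L$ would read $-2\le-\kappa$. This fails for $\kappa>2$.

We begin with the estimates. The second inclusion in (3.1) is proved as in [8, Proposition 3.1], and the last assertion is the classical argument for adjacent derivatives [1, Chapter 5].

**Proposition 3.1.** *Let $g$ be directionally compact at $\bar x$ and let $F$ be $e$-Lipschitz near $\bar y$. Then $A$ is a $C$-process and, for every $u\in X$,*

$$(3.1)\qquad \{m(u)e\}\cup\bigcup_{v\in Y}\big(E(v)+\rho(u,v)e\big)\ \subset\ A(u)\ \subset\ \bigcup_{w\in G(u)}E(w).$$

*Moreover, $E(w)\subset A(u)$ for every $w\in G^\flat(u)$.*

*Proof.* The graph of $A$ is a closed cone and $A(u)+C\subset A(u)$.

Let $\zeta\in A(u)$, so that $s_n\zeta_n\in F(g(s_nu_n))+C$ with $s_n\to0^+$ and $(u_n,\zeta_n)\to(u,\zeta)$. Along a subsequence, $q_n=\Delta_{s_n}g(u_n)$ converges to some $w\in G(u)$. Since $g(s_nu_n)=s_nq_n$, we have $\zeta\in E(w)$.

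Now let $\zeta\in E(v)$, so that $s_n\zeta_n\in F(s_nv_n)+C$ with $s_n\to0^+$ and $(v_n,\zeta_n)\to(v,\zeta)$. Along a subsequence, $q_n=\Delta_{s_n}g(u)\to w\in G(u)$. By (2.1) with $v_n'=q_n$, we obtain $\zeta+\|v-w\|e\in A(u)$. Hence $\zeta+\rho(u,v)e\in A(u)$.

If $v\in G^\flat(u)$, we can instead take $q_n=\Delta_{s_n}g(u_n)\to v$ with $u_n\to u$. This gives $\zeta\in A(u)$.

Finally, take $w\in G(u)$ with $\|w\|=m(u)$, and $q_n=\Delta_{s_n}g(u_n)\to w$ with $s_n\to0^+$, $u_n\to u$. As $0\in F(0)$, we have $s_n\|q_n\|e\in F(g(s_nu_n))+C$ for large $n$. Thus $m(u)e\in A(u)$. ■

For the converse we build $F$ from countably many cones, in the manner of McShane's extension formula [13].

**Lemma 3.2.** *Let $E:Y\to2^Z$ be an $e$-Lipschitz $C$-process with $E(0)=C$. Let $(v_k,\zeta_k)_{k\ge1}$ be a sequence in $\operatorname{graph}(E)$ having every point of $\operatorname{graph}(E)$ as a cluster point, and let $t_k\to0^+$. Put*

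$$p_k=t_kv_k,\qquad z_k=t_k(\zeta_k+e/k),$$

$$f_0(y)=\|y\|e,\qquad f_k(y)=z_k+\|y-p_k\|e,\qquad F(y)=\{f_k(y):k\ge0\}.$$

*Then $F$ is $e$-Lipschitz on $Y$, $F(y)\subset E(y)$ for all $y$, $0\in\operatorname{IMin}(F(0),C)$, and $D_c(F+C)(0,0)=E$.*

*Proof.* Each $f_k$ is $e$-Lipschitz, hence so is $F$. Since $0\in E(0)$, $z_k\in E(p_k)$ and $E$ is $e$-Lipschitz, we have $F(y)\subset E(y)$. In particular $0\in F(0)\subset C$.

The closed cone $\operatorname{graph}(E)$ contains $\operatorname{epi}(F)$, so it contains $T(\operatorname{epi}(F),(0,0))$. Conversely, $(p_k,z_k)\in\operatorname{graph}(F)$, and every point of $\operatorname{graph}(E)$ is a cluster point of $(p_k,z_k)/t_k$. ■

**Theorem 3.3.** *Let $X,Y,Z$ be separable and let $e\in C$. For maps $G:X\to2^Y$, $E:Y\to2^Z$ and $A:X\to2^Z$, the following statements are equivalent.*

(a) *There are a map $g$, directionally compact at an interior point $\bar x$ of its domain, a map $F$, $e$-Lipschitz near $\bar y=g(\bar x)$, and a point $\bar z\in\operatorname{IMin}(F(\bar y),C)$, such that (1.2) holds.*

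(b) *$G$ is a compact process, $E$ is an $e$-Lipschitz $C$-process with $E(0)=C$, $A$ is a $C$-process, and (3.1) holds for every $u\in X$.*

*The implication* (a)$\Rightarrow$(b) *does not require separability.*

*Proof.* Lemma 2.4 and Proposition 3.1 give (a)$\Rightarrow$(b).

Assume (b), and take $M$ from Lemma 2.4(i). We shall place the vertices $p_k$ of Lemma 3.2 at widely separated scales. At each scale, $g$ will keep as far from the vertex as $G$ permits, except at one point at most.

*Step 1: the data to be reproduced.* Let

$$\mathcal T=\{(u,w,\zeta):w\in G(u),\ \zeta\in E(w)\cap A(u)\}.$$

By the second inclusion in (3.1), the projection of $\mathcal T$ on $X\times Z$ is $\operatorname{graph}(A)$. By the first inclusion,

$$(3.2)\qquad \|w\|e\in m(u)e+C\subset A(u)\quad\text{whenever }w\in G(u).$$

Also $\|w\|e\in E(w)$. Therefore the projection of $\mathcal T$ on $X\times Y$ is $\operatorname{graph}(G)$.

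Using separability, choose triples $(u_k,v_k,\zeta_k)$, $k\ge1$, as follows.

- For even $k$ they belong to $\mathcal T$, and every point of $\mathcal T$ is a cluster point of the even subsequence.
- For odd $k$ we take $u_k=0$ and $(v_k,\zeta_k)\in\operatorname{graph}(E)$, so that every point of $\operatorname{graph}(E)$ is a cluster point of these pairs.

*Step 2: the scales.* Put $r_1=1$. Given $r_k$, choose $t_k\in(0,r_k)$ such that

$$(3.3)\qquad t_k\|u_k\|<r_k,\qquad t_k\big(\|\zeta_k+e/k\|+\|v_k\|\,\|e\|\big)\le r_k/k.$$

Then choose $r_{k+1}\in(0,r_k/2]$ such that

$$(3.4)\qquad 2Mr_{k+1}\le t_k/k,\qquad\text{and}\qquad r_{k+1}\le t_k\|u_k\|\ \text{ if }u_k\ne0.$$

The shells $\Sigma_k=\{x:r_{k+1}\le\|x\|<r_k\}$ partition the punctured open unit ball, and $t_ku_k\in\Sigma_k$ when $u_k\ne0$. Let $F$ be given by Lemma 3.2. It has all the properties required in (a), and $D_c(F+C)(0,0)=E$.

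*Step 3: the map $g$.* Put $g(0)=0$, and choose $g(x)\in G(x)$ arbitrarily for $\|x\|\ge1$. For $x\in\Sigma_k$, let $g(x)$ be a point of $G(x)$ farthest from $p_k$, with one exception: if $x=t_ku_k$, put $g(x)=p_k$.

The exception occurs only for even $k$, and then $p_k\in G(t_ku_k)$. Thus $g$ is a selection of $G$. It is therefore directionally compact at $0$, and $T(\operatorname{graph}(g),(0,0))\subset\operatorname{graph}(G)$.

For every even $k$ we have

$$g(t_ku_k)=t_kv_k,\qquad t_k(\zeta_k+e/k)\in F(g(t_ku_k)).$$

This includes the case $u_k=0$, since then $v_k\in G(0)=\{0\}$. By Step 1, it follows that $D_cg(0,0)=G$ and

$$\operatorname{graph}(A)\subset T(\operatorname{epi}(F\circ g),(0,0)).$$

*Step 4: the reverse inclusion.* We claim that

$$(3.5)\qquad F(g(x))\subset A(x)+\frac{\|x\|}{k}B\quad\text{for }x\in\Sigma_k.$$

Put $y=g(x)$ and consider each $f_j(y)$.

For $j=0$, (3.2) gives $f_0(y)\in A(x)$.

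Let $j=k$. In the exceptional case, $f_k(y)=z_k\in A(x)$ by the definition of $\mathcal T$. Otherwise $f_k(y)=z_k+\rho(x,p_k)e$ with $z_k\in E(p_k)$, so $f_k(y)\in A(x)$ by (3.1).

Let $1\le j<k$. By (3.4), $2\|y\|\le2Mr_{j+1}\le t_j/j$. Write

$$f_j(y)-f_0(y)=\big(t_j\zeta_j+\|p_j\|e\big)+\big(t_j/j+\|y-p_j\|-\|p_j\|-\|y\|\big)e.$$

The first term belongs to $E(0)=C$, because $t_j\zeta_j\in E(p_j)$. The coefficient in the second term is at least $t_j/j-2\|y\|\ge0$. Hence $f_j(y)\in f_0(y)+C\subset A(x)$.

Let $j>k$. By (3.3),

$$\|f_j(y)-f_0(y)\|\le\|z_j\|+\|p_j\|\,\|e\|\le r_j/j\le r_{k+1}/k\le\|x\|/k.$$

This proves (3.5). In addition, $F(g(0))\subset C\subset A(0)$.

Suppose now that $s_n\zeta_n'\in F(g(s_nu_n'))+C$, where $s_n\to0^+$ and $(u_n',\zeta_n')\to(u,\zeta)$. Since $s_nu_n'\to0$, (3.5) and homogeneity give $\operatorname{dist}(\zeta_n',A(u_n'))\to0$. The graph of $A$ is closed, so $\zeta\in A(u)$. Therefore $D_c(F\circ g+C)(0,0)=A$. ■

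The map $g$ just constructed is in general discontinuous away from $\bar x$, as is allowed in [8]. We do not claim completeness for narrower classes, such as continuous $g$. Theorems 3.6 and 4.1 below apply to each fixed $g$.

For epiderivatives we obtain the optimal form of [8, Theorem 3.2].

**Corollary 3.4.** *Under the hypotheses of Proposition 3.1, let $\varphi$ and $\Psi$ be contingent epiderivatives of $F$ and $F\circ g$. Then, for all $u\in X$ and $v\in Y$,*

$$(3.6)\qquad \varphi(G(u))\le^l\Psi(u),\qquad \Psi(u)\le m(u)e,\qquad \Psi(u)\le\varphi(v)+\rho(u,v)e.$$

*Conversely, let the spaces be separable and let $G$ be a compact process. Let $\varphi:Y\to Z$ and $\Psi:X\to Z$ have closed cones as epigraphs, with $\varphi$ $e$-Lipschitz. If (3.6) holds, then $G$, $\varphi$ and $\Psi$ arise in this way from some $g$ and $F$.*

*Proof.* For $E=\varphi+C$ and $A=\Psi+C$, the relations (3.1) and (3.6) are the same. The equality $E(0)=C$ follows as in Lemma 2.4(iii). Apply Proposition 3.1 and Theorem 3.3. ■

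**Corollary 3.5.** *If $g$ is directionally compact at $\bar x$ and $(\mathrm L_\lambda)$ holds, then for every $u\in X$*

$$(3.7)\qquad \min_{w\in G(u)}h_\lambda(w)\ \le\ \psi_\lambda(u)\ \le\ \min\Big\{\ell_\lambda m(u),\ \inf_{v\in Y}\big[h_\lambda(v)+\ell_\lambda\rho(u,v)\big]\Big\}.$$

*Moreover, $\psi_\lambda(u)\le h_\lambda(w)$ for every $w\in G^\flat(u)$.*

*Proof.* Apply Proposition 3.1 to $y\mapsto\{\phi_\lambda(y)\}$, with the cone $\mathbb R_+$ and $e=\ell_\lambda$. ■

Hadamard directional differentiability of $g$ makes the first inequality in (3.7) an equality, as in [8, Corollary 3.4]. We now find the exact condition. Let $K\subset Y$ be compact and let $w\in K\setminus\{0\}$. Call $w$ *outer* if $sw\notin K$ for all $s>1$. Call it *inner* if $0\notin K$ and $sw\notin K$ for all $s\in(0,1)$.

**Theorem 3.6.** *Let $g$ be directionally compact at $\bar x$ and let $u\in X$. The following statements are equivalent.*

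(a) *For every Lipschitz function $\phi:Y\to\mathbb R$,*

$$D_\uparrow(\phi\circ g)(\bar x)(u)=\min_{w\in G(u)}D_\uparrow\phi(\bar y)(w).$$

(b) *All inner points and all outer points of $G(u)$ belong to $G^\flat(u)$.*

*Proof.* Put $K=G(u)$. For a Lipschitz function $\phi$, write $h=D_\uparrow\phi(0)$ and $\psi=D_\uparrow(\phi\circ g)(0)$.

(b)$\Rightarrow$(a). Let $\mu=\min_Kh$. By (3.7), $\psi(u)\ge\mu$. If $\mu=0$ and $0\in K$, then (3.7) also gives $\psi(u)\le0$.

In the remaining cases we use the positive homogeneity of $h$. If $\mu<0$, every minimizer of $h$ on $K$ is outer. If $\mu>0$, every minimizer is inner. If $\mu=0$ and $0\notin K$, the outer point on the ray through a minimizer is again a minimizer. So some minimizer lies in $G^\flat(u)$, and Corollary 3.5 gives $\psi(u)\le\mu$.

(a)$\Rightarrow$(b). Suppose that $w\in K\setminus G^\flat(u)$ is outer or inner. Put $\theta=-1$ in the first case and $\theta=1$ in the second, choosing either if both apply. There are $\eta>0$ and $t_k\to0^+$ such that

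$$(3.8)\qquad \|u'-u\|+\|\Delta_{t_k}g(u')-w\|\ge\eta\quad\text{whenever }t_ku'\in S.$$

Take $L$ with $L\|w\|>1$, and also with $Lm(u)>1$ if $\theta=1$. Define

$$\phi(y)=\min\Big\{L\|y\|,\ \inf_k\big(\theta t_k+L\|y-t_kw\|\big)\Big\}.$$

This function is finite and $L$-Lipschitz, with $\phi(0)=0$ and $h(w)\le\theta$. By (a), $\psi(u)\le\theta$. Hence there are $s_n\to0^+$ and $u_n\to u$ such that

$$q_n=\Delta_{s_n}g(u_n)\to w_L\in K,\qquad \lim_n\phi(s_nq_n)/s_n\le\theta.$$

Since $L\|w_L\|>\theta$, the second term in the definition of $\phi(s_nq_n)$ is eventually the smaller one. We can thus choose $k_n$ so that the numbers $\sigma_n=t_{k_n}/s_n$ satisfy

$$\limsup_n\big(\theta\sigma_n+L\|q_n-\sigma_nw\|\big)\le\theta.$$

The expression in parentheses is at least $(L\|w\|-1)\sigma_n-L\|q_n\|$, so $(\sigma_n)$ is bounded. Pass to a subsequence with limit $\sigma_L$. Then

$$(3.9)\qquad \theta\sigma_L+L\|w_L-\sigma_Lw\|\le\theta.$$

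Here $\sigma_L>0$, again because $L\|w_L\|>\theta$. As $\Delta_{t_{k_n}}g(u_n/\sigma_n)=q_n/\sigma_n$, (3.8) yields

$$(3.10)\qquad \|u/\sigma_L-u\|+\|w_L/\sigma_L-w\|\ge\eta.$$

Now let $L\to\infty$. By (3.9), $(L\|w\|-1)\sigma_L\le1+L\|w_L\|$, so $\sigma_L$ stays bounded. Along a sequence, $\sigma_L\to\sigma\ge0$. Then (3.9) gives $w_L\to\sigma w\in K$ and $\theta\sigma\le\theta$. By the definitions of outer and inner points, $\sigma=1$ in both cases. This contradicts (3.10). ■

**Corollary 3.7.** *Let $g$ be directionally compact at $\bar x$ and Lipschitz near $\bar x$. Then Theorem 3.6(a) holds if and only if $g$ is Hadamard directionally differentiable at $\bar x$ in the direction $u$.*

*Proof.* If the derivative exists, then $G(u)=G^\flat(u)$ and Theorem 3.6 applies. Conversely, assume (a). If $G(u)=\{0\}$, directional compactness shows that the derivative exists and equals $0$. Otherwise a point $w\in G(u)$ of maximal norm is outer, so $w\in G^\flat(u)$. Since $g$ is Lipschitz, $\Delta_{s_n}g(u_n)\to w$ for all $s_n\to0^+$ and all $u_n\to u$. ■

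For non-Lipschitz maps, condition (b) is strictly weaker than $G(u)=G^\flat(u)$. Let $g(x)=x$ for rational $x$ and $g(x)=2x$ for irrational $x$, except that $g(2^{-n})=\frac32\,2^{-n}$ for $n\ge1$. At $\bar x=0$ we have $G(1)=\{1,\frac32,2\}$ and $G^\flat(1)=\{1,2\}$.

## 4. OPTIMALITY CONDITIONS FOR $(P)$

The appropriate error term for a necessary condition depends only on the set $g(S)$. Define

$$\delta(v)=\limsup_{s\to0^+}\frac{\operatorname{dist}(\bar y+sv,g(S))}{s},\qquad v\in Y.$$

This function is positively homogeneous and $1$-Lipschitz, and it vanishes exactly on $T^\flat(g(S),\bar y)$. For directionally compact $g$, the bound $\operatorname{dist}(\bar y+sv,g(S))\le s\|v-\Delta_sg(u)\|$ gives

$$(4.1)\qquad \delta(v)\le\rho(u,v)\ \text{ for all }u,v,\qquad\text{and so}\qquad \delta(w)\le R_u\ \text{ for }w\in G(u).$$

Part (i) of the next theorem is a differential form of Clarke's exact penalization argument [5, Proposition 2.4.3]; see [15] for vector versions. Part (ii) is a converse in the spirit of Gould and Tolle [7], in which the whole epigraphical derivative is prescribed.

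**Theorem 4.1.** *Let $g:S\to Y$ be an arbitrary map.*

(i) *Let $(\bar x,\bar z)$ be a strong minimizer of $(P)$. If $(\mathrm L_\lambda)$ holds, then*

$$(4.2)\qquad h_\lambda(v)\ge-\ell_\lambda\delta(v)\quad\text{for all }v\in Y.$$

*If $F$ is $e$-Lipschitz near $\bar y$, then*

$$(4.3)\qquad E(v)+\delta(v)e\subset C\quad\text{for all }v\in Y.$$

(ii) *Let $Y,Z$ be separable, and let $E$ be an $e$-Lipschitz $C$-process satisfying (4.3). Then there is an $e$-Lipschitz map $F$ such that $D_c(F+C)(\bar y,\bar z)=E$ and $(\bar x,\bar z)$ is a strong minimizer of $(P)$.*

*Proof.* (i) Choose $y_s\in g(S)$ with $\|y_s-sv\|\le\operatorname{dist}(sv,g(S))+s^2$. Then $y_s\to0$ and $\phi_\lambda(y_s)\ge0$. For small $s$ it follows that

$$\phi_\lambda(sv)\ge-\ell_\lambda\big(\operatorname{dist}(sv,g(S))+s^2\big).$$

Dividing by $s$ and taking the lower limit gives (4.2).

If $F$ is $e$-Lipschitz, then $(\mathrm L_\lambda)$ holds with $\ell_\lambda=\lambda(e)$ for every nonzero $\lambda\in C^+$. For $\zeta\in E(v)$ we have $\lambda(\zeta)\ge h_\lambda(v)$, and so $\lambda(\zeta+\delta(v)e)\ge0$. The separation theorem gives (4.3).

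(ii) Taking $v=0$ in (4.3) shows that $E(0)=C$. Choose $(v_k,\zeta_k)$ as in Lemma 3.2, and choose $t_k\in(0,1/k)$ with

$$\operatorname{dist}(t_kv_k,g(S))\ge t_k\big(\delta(v_k)-1/k\big).$$

Let $F$ be the resulting map. For $y\in g(S)$ we have $f_0(y)\in C$ and, for $k\ge1$,

$$f_k(y)=t_k(\zeta_k+e/k)+\|y-t_kv_k\|e\ \ge\ t_k\big(\zeta_k+\delta(v_k)e\big)\ \ge\ 0.$$

Thus $F(y)\subset C$ for every $y\in g(S)$. ■

By (4.1), condition (4.2) implies that $h_\lambda(w)\ge-\ell_\lambda R_u$ for all $w\in G(u)$. With $\ell_\lambda=-L\lambda(\Phi_B)$, this is the necessary condition of [8, Theorem 4.5(i)]. Stability of $F$ and $g$ is no longer required for (4.2).

As in [8, 14], fix a representation $C=\bigcap_{i\in I}H_{\lambda_i}$ with $\lambda_i\in C^+\setminus\{0\}$. Write $\phi_i$, $h_i$ for $\phi_{\lambda_i}$, $h_{\lambda_i}$. The map $F\circ g$ is $C$-convex if its epigraph is convex. The sufficient condition of [8, Theorem 4.5(ii)] requires $h_i\ge0$ at every point of $G(u)$. We show that one point suffices:

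$$(4.4)\qquad \max_{w\in G(u)}h_i(w)\ge0\quad\text{for all }i\in I,\ u\in X.$$

Whether this condition is also necessary is governed by a property of $g$ alone:

$$(4.5)\qquad G(u)\cap T^\flat(g(S),\bar y)\ne\emptyset\quad\text{for all }u\in X.$$

**Theorem 4.2.** *Let $g$ be directionally compact at $\bar x$.*

(i) *Assume $(\mathrm L_{\lambda_i})$ for all $i\in I$, and let $F\circ g$ be $C$-convex. If (4.4) holds, then $(\bar x,\bar z)$ is a strong minimizer of $(P)$.*

(ii) *Under the assumptions on $F$ in* (i), *and if (4.5) holds, $(\bar x,\bar z)$ is a strong minimizer if and only if (4.4) holds.*

(iii) *Suppose that (4.5) fails, $S$ is convex and $C$ is not a subspace. Then there is a single-valued Lipschitz map $F$ such that $F\circ g$ is $C$-convex and $(\bar x,\bar z)$ is a strong minimizer, but (4.4) fails.*

*Proof.* (i) Fix $i\in I$. Near $0$, the function $f=\phi_i\circ g$ is convex, and it is bounded because $g$ is stable. Hence it is Lipschitz near $0$.

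Let $x\in S$ and $z\in F(g(x))$. Convexity gives $f(sx)\le s\lambda_i(z)$ for $0<s<1$. Choose $w\in G(x)$ with $h_i(w)\ge0$, and sequences $s_n\to0^+$, $u_n\to x$ with $q_n=\Delta_{s_n}g(u_n)\to w$. Then

$$0\le h_i(w)\le\liminf_n\frac{\phi_i(s_nq_n)}{s_n}=\liminf_n\frac{f(s_nu_n)}{s_n}=\liminf_n\frac{f(s_nx)}{s_n}\le\lambda_i(z).$$

Since $i$ was arbitrary, $z\in C$.

(ii) At a strong minimizer, apply (4.2) to a point of $G(u)\cap T^\flat(g(S),\bar y)$. This gives (4.4). The other implication is (i).

(iii) Take $e\in C\setminus(-C)$. Then $\lambda_i(e)>0$ for some $i$. Put

$$F(y)=\{\bar z-\operatorname{dist}(y,g(S))\,e\}.$$

The map $F\circ g$ is constant, and $h_i=-\lambda_i(e)\delta$. For some $u$, the function $\delta$ is positive on the compact set $G(u)$. Therefore $\max_{G(u)}h_i<0$. ■

Condition (4.5) holds for Hadamard directionally differentiable $g$, so Theorem 4.2(ii) contains [8, Theorem 4.6]. Since $G(u)\subset T(g(S),\bar y)$, it also holds whenever the contingent and adjacent cones to $g(S)$ at $\bar y$ agree. This covers convex sets, $C^1$ submanifolds and neighbourhoods of $\bar y$, with any directionally compact parameterization.

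Without (4.5), a characterization in these terms may not exist at all. In Example 1, the values $\alpha=\pi/2$ and $\alpha=0$ give problems with the same $g$, the same Lipschitz constant and the same epiderivative of $F$. In both, $F\circ g$ is linear. Only the first has a strong minimizer at the origin.

The next example shows that both conditions of [8] are strictly improved.

**Example 2.** Let $X=S=Z=\mathbb R$, $C=\mathbb R_+$, $\lambda=\mathrm{id}$ and $\bar x=0$. Put $\omega(x)=x\sin\log|x|$ and $\omega(0)=0$.

(a) Take $g=\omega$ and $F(y)=\{y\}$. Then $G(u)=[-|u|,|u|]$ and $R_u=2|u|$, so the necessary condition of [8] holds. But $g(S)=\mathbb R$ and $\delta=0$, so (4.2) fails at $v=-1$ and rules out minimality.

(b) Take $g(x)=(x,\omega(x))$ and $F(y_1,y_2)=\{y_2-\omega(y_1)\}$. Then $F\circ g=0$, $h_\lambda(v)=v_2-|v_1|$ and $G(u)=\{u\}\times[-|u|,|u|]$. The range of $h_\lambda$ on $G(u)$ is $[-2|u|,0]$. Thus (4.4) holds, while the sufficient condition of [8] fails.

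We finish with multiobjective problems. Here the half-space estimates are jointly complete, even for single-valued Lipschitz objectives. Such objectives also satisfy the stability assumption on $F$ made in [8].

**Corollary 4.3.** *Let $X,Y$ be separable, $Z=\mathbb R^n$ and $C=\mathbb R^n_+$. For $1\le i\le n$, let $h_i:Y\to\mathbb R$ be positively homogeneous and $\ell_i$-Lipschitz. Let $\mathcal F$ be the set of maps $\phi:Y\to\mathbb R^n$ such that $\phi(0)=0$, each $\phi_i$ is $\ell_i$-Lipschitz, and $D_\uparrow\phi_i(0)=h_i$.*

(i) *Let $G$ be a compact process, and let $\psi_1,\dots,\psi_n:X\to\mathbb R$ be lower semicontinuous and positively homogeneous. There exist $\phi\in\mathcal F$ and a map $g$, directionally compact at $0$, with*

$$g(0)=0,\qquad D_cg(0,0)=G,\qquad D_\uparrow(\phi_i\circ g)(0)=\psi_i\quad(1\le i\le n),$$

*if and only if each triple $(h_i,\psi_i,\ell_i)$ satisfies (3.7) for all $u$.*

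(ii) *Let $g$ be any map with $g(\bar x)=0$. The pair $(\bar x,0)$ is a strong minimizer of $(P)$ for some objective $\phi\in\mathcal F$ if and only if $h_i\ge-\ell_i\delta$ for all $i$.*

*Proof.* Necessity follows from Corollary 3.5 and Theorem 4.1(i).

For sufficiency, put $e=(\ell_1,\dots,\ell_n)$, $h=(h_1,\dots,h_n)$ and $E=h+C$. Given a map $F$ constructed from $E$ by Lemma 3.2, let $\phi(y)$ be the coordinatewise infimum of $F(y)$. Then $\phi\ge h$, $\phi(0)=0$, and each $\phi_i$ is $\ell_i$-Lipschitz. The inequality $\phi\ge h$ gives $D_\uparrow\phi_i(0)\ge h_i$. The reverse inequality follows from $h(v)\in D_c(F+C)(0,0)(v)$. Hence $\phi\in\mathcal F$.

Taking $F$ from Theorem 4.1(ii) proves (ii).

For (i), put $\psi=(\psi_1,\dots,\psi_n)$ and

$$A(u)=(\psi(u)+C)\cap\bigcup_{w\in G(u)}(h(w)+C).$$

The graph of $A$ is a closed cone, because the $\psi_i$ are lower semicontinuous and $G$ is a compact process. The upper bounds in (3.7) and the Lipschitz property of $h$ show that $A$ is a $C$-process satisfying (3.1). Take $F$ and $g$ from the proof of Theorem 3.3.

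By (3.5), $\phi_i(g(x))\ge\psi_i(x)-o(\|x\|)$. Lower semicontinuity gives $D_\uparrow(\phi_i\circ g)(0)\ge\psi_i$.

Conversely, let $w$ minimize $h_i$ on $G(u)$. The coordinatewise maximum of $\psi(u)$ and $h(w)$ belongs to $A(u)$, and its $i$-th coordinate is $\psi_i(u)$ by the lower bound in (3.7). Since $A=D_c(F\circ g+C)(0,0)$, we conclude that $D_\uparrow(\phi_i\circ g)(0)(u)\le\psi_i(u)$. ■
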